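# A short convergence proof for an active set solver in input-constrained robust receding horizon control

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A short proof is given that the active set solver of Buerger, Cannon and Kouvaritakis finds the optimal trajectories of an input-constrained min-max control problem in finitely many iterations. The assumptions are theirs: each stage problem is strictly concave in the disturbance, and the corresponding Riccati condition holds for the active sets encountered. Optimality follows by placing the optimal cost between two tangent bounds. Termination follows from Cramer's rule and the signs of the determinants in the Riccati recursion. The polyhedral partition of state space on which the original proof rests is not needed. Ties in the line search are settled lexicographically, so no strict complementarity assumption is made.**

Keywords: **Dynamic programming, robust control, active set methods, min-max optimization, finite termination.**

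## I. INTRODUCTION

Robust Model Predictive Control (MPC) selects each input by optimizing predicted performance against the worst admissible disturbance. If future inputs may react to past disturbances, this optimization is a dynamic programming problem. Scenario formulations of it grow exponentially with the horizon [2], while explicit solutions require a partition of the state space [3].

For linear systems with input constraints and an $\mathcal H_\infty$ cost, Buerger, Cannon and Kouvaritakis [1] avoided both difficulties by adapting the parametric methods of [4], [5], [6]. Their solver moves the initial state along a line towards the plant state, and performs one Riccati recursion for each active set that it meets. Their main result [1, Theorem 5] is that the solver converges to the optimal active set. The method was extended to state constraints in [7].

The proof in [1] is global. It uses the necessity of the Karush-Kuhn-Tucker (KKT) conditions, and continuity properties of the optimal trajectories and multipliers, to argue that the regions belonging to the active sets form a polyhedral complex covering the feasible states. Termination is then inferred from a non-decreasing line search parameter. This leaves open whether an update permits further progress.

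Two recent results are closely related. Bemporad and Tatarenko [8] prove finite termination of a parametric method for static games under strong monotonicity and nondegeneracy. Gupta et al. [9] relate the open loop and feedback first order conditions of zero-sum games with input bounds, locally and under strict complementarity. None of these assumptions is made here.

The contribution of this paper is a proof of [1, Theorem 5], under the two concavity assumptions of [1], that replaces the global geometry by one sign computation. The Riccati recursion is a block elimination of the KKT matrix, and it shows that the determinant changes sign whenever one constraint is added or removed. By Cramer's rule, a slack that is about to become negative is therefore exchanged for a multiplier that is about to become positive, and conversely. The algorithm thus constructs a KKT point, and it suffices to check that such a point is optimal. Necessity of the KKT conditions, continuity of solutions, the complex and the covering property all drop out.

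The tools are classical. Determinant signs were used to orient piecewise linear paths in [10], [11], following [12], and a similar mechanism underlies parametric principal pivoting [13, Ch. 5]. Lexicographic perturbation comes from linear programming [14], and is applied to parametric problems in [4], [15]. Beyond elementary linear algebra and convexity, the only result we quote is Danskin's theorem. We also recover the closed loop result [1, Theorem 9], with a correction that is necessary for nonzero initial states.

## II. PROBLEM STATEMENT

The system is

$$x_{t+1}=Ax_t+Bu_t+Dw_t, \tag{1}$$

with $u_t$ and $w_t$ confined to the compact polytopes $\mathcal U=\{u:Fu\le\mathbf 1\}$ and $\mathcal W=\{w:Gw\le\mathbf 1\}$. Given a horizon $N$, weights $Q,P\succeq0$, $R\succ0$ and $\gamma>0$, let $J_N^*(x)=\frac12\|x\|_P^2$ and, for $k=N-1,\dots,0$,

$$J_k(x,u,w)=\tfrac12\big(\|x\|_Q^2+\|u\|_R^2-\gamma^2\|w\|^2\big)+J^*_{k+1}(Ax+Bu+Dw), \tag{2a}$$

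$$\bar J_k(x,u)=\max_{w\in\mathcal W}J_k(x,u,w),\qquad J_k^*(x)=\min_{u\in\mathcal U}\bar J_k(x,u). \tag{2b}$$

Convexity is preserved by pointwise maxima and by partial minimization over a convex set. By induction, $J_k(\cdot,\cdot,w)$, $\bar J_k$ and $J_k^*$ are therefore finite and convex, and hence continuous.

We denote the optimizers in (2b) by $w_k^*(x,u)$ and $u_k^*(x)$. The task is to find the sequences $\mathbf x,\mathbf u,\mathbf w$ that they generate from the plant state $x_0=x^p$. The first assumption is that of [1, Section II].

**(A1)** For all $k$, $x$ and $u\in\mathcal U$, the function $J_k(x,u,\cdot)$ is strictly concave on $\mathcal W$.

## III. ACTIVE SET SOLUTION VIA RICCATI RECURSION

This section first shows that every KKT point solves (2). It then determines the effect of changing one constraint in the active set, and deduces the convergence theorem.

### A. KKT conditions and Riccati recursion

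The KKT conditions are, for $k=0,\dots,N-1$,

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad \lambda_{k-1}=A^T\lambda_k+Qx_k,\qquad \lambda_{N-1}=Px_N, \tag{3}$$

$$Ru_k+B^T\lambda_k+F^T\mu_k=0,\qquad \gamma^2w_k-D^T\lambda_k+G^T\eta_k=0, \tag{4}$$

$$0\le\mu_k\perp\mathbf 1-Fu_k\ge0,\qquad 0\le\eta_k\perp\mathbf 1-Gw_k\ge0. \tag{5}$$

We use Danskin's theorem in the following form [16, Prop. B.25]. Let $f$ be continuous on $\mathbb R^n\times\mathcal W$, with $\mathcal W$ compact, and convex in its first argument. Suppose that $f(\bar y,\cdot)$ has a unique maximizer $\bar w$ and that $f(\cdot,\bar w)$ is differentiable at $\bar y$. Then $\max_{w\in\mathcal W}f(\cdot,w)$ is differentiable at $\bar y$, with gradient $\nabla_yf(\bar y,\bar w)$.

*Lemma 1:* Under (A1), every solution of (3)-(5) satisfies $u_k=u_k^*(x_k)$ and $w_k=w_k^*(x_k,u_k)$ for all $k$, and these optimizers are unique.

*Proof:* We show by backward induction that $J^*_{k+1}$ is differentiable at $x_{k+1}$ with gradient $\lambda_k$. This is clear for $k=N-1$. If it holds for $k$, then by (3) and (4), $J_k$ is differentiable at $(x_k,u_k,w_k)$ with

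$$\nabla_xJ_k=\lambda_{k-1},\qquad\nabla_uJ_k=-F^T\mu_k,\qquad\nabla_wJ_k=G^T\eta_k .$$

By (5), $\eta_k^TG(w-w_k)\le0$ on $\mathcal W$, so (A1) makes $w_k$ the unique maximizer. Danskin's theorem then gives $\nabla\bar J_k(x_k,u_k)=(\lambda_{k-1},-F^T\mu_k)$. The convex function $\bar J_k$ lies above its tangent plane, and $-\mu_k^TF(u-u_k)\ge0$ on $\mathcal U$ by (5). Hence, for all $x$,

$$\bar J_k(x_k,u_k)+\lambda_{k-1}^T(x-x_k)\ \le\ J_k^*(x)\ \le\ \bar J_k(x,u_k).$$

Taking $x=x_k$ shows that $u_k$ is a minimizer, and it is unique because $R\succ0$. The two bounds have the same value and gradient at $x_k$, so $J_k^*$ is differentiable there with gradient $\lambda_{k-1}$. □

Next let $v=(u_0,w_0,\dots,u_{N-1},w_{N-1})$, and stack the multipliers $\mu_k,\eta_k$ in the same order as $\nu$. The constraints are $Cv\le\mathbf 1$, where $C=\mathrm{diag}(F,G,\dots,F,G)$ has $m$ rows. By (3), all states and costates are linear in $(x_0,v)$, so (4) reads $Mv+C^T\nu=Lx_0$ for fixed matrices $M$ and $L$.

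An active set is a subset $\mathbf s\subseteq\{1,\dots,m\}$. Constraints in $\mathbf s$ are imposed as equalities, and the others are given zero multipliers. Let $z_j$ be the multiplier of constraint $j$ if $j\in\mathbf s$, and its slack otherwise. If $S$ is the diagonal 0-1 matrix indicating $\mathbf s$, then

$$\Gamma_{\mathbf s}\begin{bmatrix}v\\ z\end{bmatrix}=\begin{bmatrix}Lx_0\\ \mathbf 1\end{bmatrix},\qquad \Gamma_{\mathbf s}=\begin{bmatrix}M&C^TS\\ C&I-S\end{bmatrix}. \tag{6}$$

Any solution of (6) with $z\ge0$ gives a solution of (3)-(5).

The Riccati recursion of [1] solves (6) as follows. Let $F_k,G_k$ contain the active rows of $F,G$ at stage $k$, with multipliers $\mu_{a,k},\eta_{a,k}$. Suppose that eliminating the later stages has given $\lambda_k=P_kx_{k+1}+q_k$, starting from $P_{N-1}=P$ and $q_{N-1}=0$. With $y_k=Ax_k+Bu_k$, the equations for $w_k$ become

$$\begin{bmatrix}\gamma^2I-D^TP_kD&G_k^T\\ G_k&0\end{bmatrix}\begin{bmatrix}w_k\\ \eta_{a,k}\end{bmatrix}=\begin{bmatrix}D^T(P_ky_k+q_k)\\ \mathbf 1\end{bmatrix}. \tag{7}$$

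Substituting their solution gives $\lambda_k=\hat P_ky_k+\hat q_k$ for some $\hat P_k,\hat q_k$, and the equations for $u_k$ become

$$\begin{bmatrix}R+B^T\hat P_kB&F_k^T\\ F_k&0\end{bmatrix}\begin{bmatrix}u_k\\ \mu_{a,k}\end{bmatrix}=\begin{bmatrix}-B^T(\hat P_kAx_k+\hat q_k)\\ \mathbf 1\end{bmatrix}. \tag{8}$$

Substituting in (3) then gives $\lambda_{k-1}=P_{k-1}x_k+q_{k-1}$. The affine laws obtained from (7) and (8) are those of [1, (22)], and forward simulation with them yields $v$ and $z$.

We call $\mathbf s$ *regular* if the rows of $C$ that it selects are linearly independent and, for $k=N-1,\dots,0$ in turn,

$$\gamma^2I-D^TP_kD\ \text{ is positive definite on }\ker G_k. \tag{9}$$

The second assumption is that of [1, Remark 3].

**(A2)** Condition (9) holds for the active sets encountered by the algorithm.

*Lemma 2:* If $\mathbf s$ is regular, then the recursion is well defined and $(-1)^{|\mathbf s|}\det\Gamma_{\mathbf s}>0$. If regular sets $\mathbf s,\mathbf s'$ differ only in the index $j$, then there is a constant $c>0$ such that, whenever $\Gamma_{\mathbf s}(v,z)=\Gamma_{\mathbf s'}(v',z')$,

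$$z_j'=-c\,z_j,\qquad\text{and}\qquad z'=z\ \text{ if }z_j=0. \tag{10}$$

*Proof:* Consider a matrix $\left[\begin{smallmatrix}H&E^T\\ E&0\end{smallmatrix}\right]$ in which $E$ has $r$ independent rows and $H$ is positive definite on $\ker E$. It is nonsingular, since a null vector $(p,q)$ has $Ep=0$ and $p^THp=0$, whence $p=0$ and $q=0$. This remains true as $H$ moves along the segment to $I$. The determinant therefore has the sign of $\det(-EE^T)$, which is $(-1)^r$.

The matrix in (7) is of this kind by (9). With their constant terms dropped, (7) and (8) are the Lagrange conditions for

$$y^T\hat P_ky=\max_{G_kw=0}\big(\|y+Dw\|_{P_k}^2-\gamma^2\|w\|^2\big), \tag{11a}$$

$$x^TP_{k-1}x=\|x\|_Q^2+\min_{F_ku=0}\big(\|u\|_R^2+\|Ax+Bu\|^2_{\hat P_k}\big). \tag{11b}$$

Thus $P_k\succeq0$ implies $\hat P_k\succeq0$ (take $w=0$) and then $P_{k-1}\succeq0$. By induction $R+B^T\hat P_kB\succ0$, so the matrix in (8) is of the same kind.

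The slack columns of $\Gamma_{\mathbf s}$ are unit vectors with their 1 on the diagonal. Deleting them and the corresponding rows leaves the determinant unchanged. The recursion is block Gaussian elimination of the remaining system, and its diagonal pivots are the matrices in (7) and (8). Hence $\det\Gamma_{\mathbf s}$ is the product of their determinants, and has sign $(-1)^{|\mathbf s|}$.

Finally, $\Gamma_{\mathbf s}$ and $\Gamma_{\mathbf s'}$ differ only in the column that multiplies $z_j$. Cramer's rule gives

$$z_j\det\Gamma_{\mathbf s}=z_j'\det\Gamma_{\mathbf s'},$$

and the two determinants have opposite signs. If $z_j=0$, then $(v,z)$ solves both systems, so $z'=z$. □

### B. Active set method

For regular $\mathbf s$, let $\mathcal X(\mathbf s)$ be the set of $x_0$ for which the solution of (6) has $z\ge0$. On the search line $x_0(\beta)=x_0^{(0)}+\beta(x^p-x_0^{(0)})$, this solution has the form $z=a^{\mathbf s}+\beta b^{\mathbf s}$. With its line search written as a ratio test, the algorithm of [1] is as follows.

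*Algorithm 1:* Start from a regular $\mathbf s^{(0)}$ and any $x_0^{(0)}\in\mathcal X(\mathbf s^{(0)})$, with $\beta^{(0)}=0$. The cold start is $\mathbf s^{(0)}=\emptyset$, $x_0^{(0)}=0$. For $i=0,1,\dots$:

(i) Compute $a=a^{\mathbf s}$ and $b=b^{\mathbf s}$ for $\mathbf s=\mathbf s^{(i)}$ by the Riccati recursion.

(ii) Set $\beta^{(i+1)}=\min\{-a_j/b_j:b_j<0\}$, where $\min\emptyset=\infty$.

(iii) If $\beta^{(i+1)}<1$, move to $x_0^{(i+1)}=x_0(\beta^{(i+1)})$. Form $\mathbf s^{(i+1)}$ by adding the minimizing index $j$ if it is inactive, or removing it if it is active.

(iv) If $\beta^{(i+1)}\ge1$, stop with $\mathbf s^*=\mathbf s^{(i)}$.

No rule for ties is specified in [1], and we use the lexicographic one. All the matrices $\Gamma_{\mathbf s}$ have the same first block column, so

$$\Gamma_{\mathbf s}^{-1}\Gamma_{\mathbf s^{(0)}}=\begin{bmatrix}I&\star\\ 0&\Theta_{\mathbf s}\end{bmatrix},$$

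where $\Theta_{\mathbf s}$ is nonsingular and $\Theta_{\mathbf s^{(0)}}=I$. Let $\theta_j$ be the $j$th row of $\Theta_{\mathbf s}$. Among tied indices, step (iii) takes the one for which $-\theta_j/b_j$ is lexicographically smallest.

*Theorem 3:* Under (A1) and (A2), for every $x^p$, Algorithm 1 visits no active set twice and so stops after finitely many iterations. The sequences $\mathbf x,\mathbf u,\mathbf w$ generated from $x_0=x^p$ by (1), (7) and (8) with $\mathbf s=\mathbf s^*$ are the unique optimal sequences for (2).

*Proof:* An inactive row of $C$ that is a combination of active rows has constant slack, so it is never added. Hence, by (A2), every set visited is regular.

Let $e=(\epsilon,\epsilon^2,\dots,\epsilon^m)$. Adding $\Gamma_{\mathbf s^{(0)}}(0,e)$ to the right-hand side of (6) replaces $z$ by

$$\zeta^{\mathbf s}(\beta)=a^{\mathbf s}+\beta b^{\mathbf s}+\Theta_{\mathbf s}e.$$

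For all small $\epsilon>0$, and each of the finitely many regular $\mathbf s$, no two components of $\zeta^{\mathbf s}$ vanish at the same $\beta$. Indeed, some nontrivial combination of the two is independent of $\beta$, and it is a nonzero polynomial in $\epsilon$ because $\Theta_{\mathbf s}$ is nonsingular. Also, for small $\epsilon$, step (iii) selects the decreasing component of $\zeta^{\mathbf s^{(i)}}$ that vanishes first. Call its zero $\tau_{i+1}$, and put $\tau_0=0$.

We claim that $\zeta^{\mathbf s^{(i)}}>0$ immediately to the right of $\tau_i$. This holds for $i=0$, since $\zeta^{\mathbf s^{(0)}}(0)\ge e>0$. Suppose that it holds for $i$ and that step (iii) selects $j$. Then $\tau_{i+1}>\tau_i$, and at $\tau_{i+1}$ component $j$ is zero while all others are positive. By (10), changing to $\mathbf s^{(i+1)}$ preserves these values and makes the slope of component $j$ positive. This proves the claim for $i+1$.

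The $\tau_i$ therefore increase strictly. Both $\tau_{i+1}$ and the stopping test are determined by $\mathbf s^{(i)}$, so no set recurs and the algorithm stops.

The run does not depend on $\epsilon$, and $\tau_i\to\beta^{(i)}$ as $\epsilon\to0$. Hence the claim gives $x_0^{(i)}\in\mathcal X(\mathbf s^{(i)})$ at every iteration. At the last one we have $\beta^{(i)}<1\le\beta^{(i+1)}$, so $x^p\in\mathcal X(\mathbf s^*)$. The corresponding solution of (6) satisfies (3)-(5), and Lemma 1 completes the proof. □

*Remark 4:* The conclusion does not depend on this choice of update. The line search in [1] maximizes over strictly positive step lengths. Consider any update that produces regular sets for which that search is defined. Each non-final step then increases $\beta$ strictly, and ends at the right endpoint of the interval $\{\beta:x_0(\beta)\in\mathcal X(\mathbf s^{(i)})\}$. No set can recur, so the search ends with $x^p\in\mathcal X(\mathbf s^*)$ and Lemma 1 applies.

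### C. Computation

An iteration without a tie is the iteration of [1], and costs $O(N)$ operations for fixed stage dimensions. At a tie, the columns of $\Theta_{\mathbf s}$ can be computed in order until the tie is broken. Each column takes one further recursion with different constant terms, and at most $m$ are needed.

*Remark 5:* Although it is not needed above, a single offline test guarantees both assumptions. Let $\bar P_{N-1}=P$ and

$$\|x\|^2_{\bar P_{k-1}}=\|x\|_Q^2+\max_{w}\big(\|Ax+Dw\|^2_{\bar P_k}-\gamma^2\|w\|^2\big),$$

with $w$ unconstrained. Suppose that $\gamma^2I\succ D^T\bar P_kD$ for $k=N-1,\dots,0$, which is the classical open loop concavity condition [17]. Dropping the constraint in (11a) and taking $u=0$ in (11b) gives $P_k\preceq\bar P_k$ by induction, and hence (A2).

For (A1), suppose that $J^*_{k+1}-\frac12\|\cdot\|^2_{\bar P_k}$ is concave, as it is for $k=N-1$. For fixed $u$, $J_k$ is then a concave function of $(x,w)$ plus $\frac12(\|x\|_Q^2+\|Ax+Dw\|^2_{\bar P_k}-\gamma^2\|w\|^2)$, so it is strictly concave in $w$. A nonpositive quadratic form is concave, so $J_k-\frac12\|x\|^2_{\bar P_{k-1}}$ is concave in $(x,w)$. Maximizing over $\mathcal W$ and minimizing over $\mathcal U$ preserve concavity in $x$, which completes the induction.

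## IV. CLOSED LOOP STABILITY AND $l^2$-GAIN BOUND

Lemma 1 also gives the closed loop properties of the law $u_t=u_0^*(x_t)$. As in [1], let $P$ be the unconstrained infinite horizon cost matrix. Thus $\gamma^2I\succ D^TPD$ and

$$\|x\|_P^2=\min_u\max_w\big(\|x\|_Q^2+\|u\|_R^2-\gamma^2\|w\|^2+\|Ax+Bu+Dw\|_P^2\big), \tag{12}$$

with optimizers $u=K_fx$ and $w=K_wx$.

*Definition 1:* A terminal set $\mathcal X^f$ is a set containing the origin such that $K_fx\in\mathcal U$, $K_wx\in\mathcal W$ and $(A+BK_f)x+Dw\in\mathcal X^f$ for all $x\in\mathcal X^f$ and $w\in\mathcal W$. Its preimages are $\mathcal X^0=\mathcal X^f$ and

$$\mathcal X^t=\{x:Ax+Bu_0^*(x)+Dw\in\mathcal X^{t-1}\ \text{ for all }w\in\mathcal W\}.$$

*Theorem 6:* Assume (A1) and (12), and let $x_0\in\mathcal X^N$. There is a finite $\rho(x_0)$ such that, for every disturbance sequence in $\mathcal W$, the closed loop state lies in $\mathcal X^f$ for all $t\ge N$ and

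$$\sum_{t=0}^{n}\big(\|x_t\|_Q^2+\|u_t\|_R^2\big)\le\gamma^2\sum_{t=0}^{n}\|w_t\|^2+\rho(x_0)\qquad\text{for all }n. \tag{13}$$

For $x_0\in\mathcal X^f$ one can take $\rho(x_0)=\|x_0\|_P^2$. In particular, the $l^2$-gain from $x_0=0$ is at most $\gamma$.

*Proof:* Let $x^+=(A+BK_f+DK_w)x$. Stationarity in (12) and differentiation with respect to $x$ give

$$RK_fx+B^TPx^+=0,\qquad\gamma^2K_wx=D^TPx^+,\qquad Px=Qx+A^TPx^+.$$

From any point of $\mathcal X^f$, the trajectory generated by $K_f,K_w$ is feasible, and so it satisfies (3)-(5) with $\lambda_k=Px_{k+1}$ and zero multipliers. By Lemma 1, $u_0^*(x)=K_fx$ on $\mathcal X^f$, and this set is therefore invariant in closed loop. Definition 1 gives $x_N\in\mathcal X^f$. Whenever $x_t\in\mathcal X^f$, (12) implies

$$\|x_t\|_Q^2+\|u_t\|_R^2-\gamma^2\|w_t\|^2\le\|x_t\|_P^2-\|x_{t+1}\|_P^2.$$

If $x_0\in\mathcal X^f$, sum this from $t=0$. Otherwise sum from $t=N$, and let $\rho(x_0)$ be the supremum over disturbance sequences of $\|x_N\|_P^2+\sum_{t<N}(\|x_t\|_Q^2+\|u_t\|_R^2)$. This is finite because $\mathcal U$ and $\mathcal W$ are bounded. □

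*Remark 7:* The bound in [1, Theorem 9] is printed without the term $\rho(x_0)$. In that form it fails whenever $\|x_0\|_Q>0$, as is seen by taking $w_0\ne0$ small and all later disturbances zero.

## V. NUMERICAL EXAMPLE

Let $A=B=D=R=P=1$, $Q=\frac14$, $\gamma^2=\frac32$ and $\mathcal U=[-1,1]$. These data satisfy (12).

First take $N=1$ and $\mathcal W=[-\frac23,\frac23]$, so that (A1) and (A2) hold. Number the constraints in the order $-u\le1$, $u\le1$, $\frac32w\le1$, $-\frac32w\le1$. From a cold start with $x^p=2$, the algorithm visits the following sets, where $d=1-\frac34x_0$.

| $\mathbf s$ | $\det\Gamma_{\mathbf s}$ | $z_1$ | $z_3$ |
|---|---|---|---|
| $\emptyset$ | $2$ | $d$ | $d$ |
| $\{3\}$ | $-9/2$ | $2d/3$ | $-4d/9$ |
| $\{1,3\}$ | $9/4$ | $-4d/3$ | $-8d/9$ |

Each exchange of an index $j$ preserves $z_j\det\Gamma_{\mathbf s}$, as in Lemma 2. There is a tie at $x_0=\frac43$, and the second step has length zero. The algorithm stops with $u_0=-1$ and $w_0=\frac23$.

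Next take $N=2$, $\mathcal W=[-8,8]$ and $x^p=0$. The cold start satisfies (9), and the algorithm stops at once with zero sequences. However, choosing $w_1=8$ shows that

$$2J_0(0,0,5)\ge-\tfrac{75}{2}+\tfrac{25}{4}-96+144>0=2J_0(0,0,0),$$

so $w_0=0$ is not a worst-case disturbance. Thus (A1) cannot be omitted from Theorem 3.

## VI. CONCLUSIONS

Under the concavity assumptions of [1], convergence of the min-max active set solver follows from two local facts. The costate at a KKT point is the gradient of the optimal cost, and exchanging one constraint reverses the sign of the KKT determinant. The argument covers warm starts and ties. It gives only the bound $2^m$ on the number of iterations, and it does not treat state constraints, for which an added constraint can be linearly dependent on the active ones [7].
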